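\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\ECP}{\widetilde{E}_C^{\,\mathrm{PPT}}}

\begin{document}
\title{Entanglement Cost of the Ising Interaction and Equality in the Second Law for Two-Qubit Gates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bipartite pure states can be converted to and from ebits without asymptotic loss. We show that the corresponding statement for unitary gates is false. Simulating many parallel copies of the Ising gate $e^{-i\theta Z\otimes Z}$ by local operations and classical communication costs $\frac{\pi}{2\ln 2}\theta+O(\theta^2)\approx 2.2662\,\theta$ ebits per copy as $\theta\downarrow0$, whereas the gate is known to generate at most $1.9123\,\theta$ ebits. Among all two-qubit gates, cost and distillable entanglement coincide exactly for the local, CNOT-equivalent, and dual-unitary ones. For every other two-qubit gate the gap persists at every fixed error below one.
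\end{abstract}

\section{Introduction}

Entanglement can be stored in a state or supplied by an interaction. In both cases one can ask how many ebits the resource yields, and how many are needed to reproduce it, when local operations and classical communication (LOCC) are free. The first number cannot exceed the second. Wilde \cite{Wil21} proved a non-asymptotic form of this second law of entanglement dynamics and observed that it extends to bipartite channels. He also asked, for states, whether the law survives when both errors are close to one. That question is answered by the recent strong converse for the entanglement cost of states \cite{SC1,SC2,SC3}.

For states, the second law is an equality whenever the state is pure \cite{BBPS96}, so that irreversibility \cite{VC01} requires noise. The noiseless bipartite channels are the unitary gates. Cirac, D\"ur, Kraus, and Lewenstein \cite{CDKL01} suggested that these too might be asymptotically reversible, and Chen and Yu \cite{CY16} later asked whether some gate costs strictly more entanglement than it can create.

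The basic test case is the Ising gate $e^{-i\theta Z\otimes Z}$ with small $\theta$. Its distillable entanglement is $1.9123\,\theta$ ebits to leading order \cite{DVCLP01,CLVV03,BHLS03}. It can be implemented with $5.9793\,\theta$ ebits on average \cite{CDKL01}, a constant that Berry \cite{Ber07} lowered to about $5.6$. Lower bounds beyond the distillable entanglement are known for exact single-copy implementations \cite{SG11,SS26} and for two-round protocols \cite{WSM17}, but additional rounds reduce the cost \cite{WSM19}. We know of no earlier such bound for a two-qubit gate when many copies, vanishing error, and arbitrarily many rounds are allowed.

In this paper we determine the cost of the Ising interaction, for parallel simulation, to be exactly $\pi/(2\ln2)\approx2.2662$ ebits per unit time (Theorem~\ref{thm:ising}). We then find all two-qubit gates for which the second law is an equality: they are those whose nonzero operator Schmidt coefficients are all equal (Theorem~\ref{thm:equality}). Finally, we answer Wilde's large-error question for every finite-dimensional bipartite unitary (Theorem~\ref{thm:strong}).

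Our protocol is a geometric phase gate \cite{Mil99,SM00}, in which a bosonic mode travels back and forth. Its messages are compressed one at a time, as in quantum information complexity \cite{Tou15}, and worst-case inputs are handled as in \cite{BCR11}. The new element is a state that entangles the travelling mode with both laboratories, so that it reveals very little about the inputs. Our converse uses test vectors bounded in two norms at once, an idea familiar from factorization-norm bounds \cite{LS09} and the tempered negativity \cite{LR23}. Here the two norms are joined by complex interpolation, which gives the matching constant.

Section~\ref{sec:def} fixes definitions. Sections~\ref{sec:ising}--\ref{sec:strong} prove the three theorems in turn, and Section~\ref{sec:disc} lists what remains open.

\section{Definitions}
\label{sec:def}

From now on entropies $S$ are in nats, so one ebit is $\ln2$. We write $E(\psi)$ for the entanglement entropy of a pure state and $\Phi^M$ for a maximally entangled state of Schmidt rank $M$. Fidelity means squared fidelity. Let $U$ be a unitary on finite-dimensional systems $A$ and $B$, held by Alice and Bob.

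Let $E_C^\varepsilon(U,n)$ be the least $\ln M$ for which some LOCC channel $\mathcal L$ makes $\mathcal L(\,\cdot\otimes\Phi^M)$ agree with $U^{\otimes n}$ to fidelity at least $1-\varepsilon$ on every input, including inputs entangled with a reference. Let $E_D^\varepsilon(U,n)$ be the largest $\ln d$ for which $n$ uses of $U$, interleaved with LOCC, take a product state to $\Phi^d$ with fidelity at least $1-\varepsilon$. With $\varepsilon$ ranging over $(0,1)$, set
\begin{align}
E_C(U)&\coloneqq\sup_\varepsilon\limsup_{n}\tfrac1nE_C^\varepsilon(U,n), &
\widetilde E_C(U)&\coloneqq\inf_\varepsilon\liminf_{n}\tfrac1nE_C^\varepsilon(U,n),\\
E_D(U)&\coloneqq\inf_\varepsilon\liminf_{n}\tfrac1nE_D^\varepsilon(U,n), &
\widetilde E_D(U)&\coloneqq\sup_\varepsilon\limsup_{n}\tfrac1nE_D^\varepsilon(U,n).
\end{align}
Allowing $\mathcal L$ to be any completely PPT-preserving channel defines $\ECP(U)\le\widetilde E_C(U)\le E_C(U)$. By \cite{BHLS03,LHL03},
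\begin{equation}
E_D(U)=\sup_\psi\,[E(U\psi)-E(\psi)],\label{eq:capacity}
\end{equation}
where $\psi$ may include local ancillas of any finite dimension. We identify bipartite vectors with matrices, so that $(K\otimes L)\psi=K\psi L^T$. For a unit vector with Schmidt decomposition $\psi=\sum_is_i|a_i\rangle|b_i\rangle$, $s_i>0$, put $\psi_z\coloneqq\sum_is_i^{1+z}|a_i\rangle|b_i\rangle$. If $\phi=U\psi$, then
\begin{equation}
\frac{d}{dz}\langle\phi_{-\bar z}|U|\psi_z\rangle\Big|_{z=0}=\tfrac12[E(\phi)-E(\psi)].\label{eq:derivative}
\end{equation}

Label the Pauli matrices $P_g$ by $g\in G=\mathbb Z_2^2$. The operators $W_g\coloneqq P_g\otimes\overline{P_g}$ form a representation of $G$. Its joint eigenvectors are the Bell states, with $W_g|\chi\rangle=\chi(g)|\chi\rangle$ for the characters $\chi$ of $G$. For $x,\gamma\in\mathbb C^G$, define
\begin{equation}
\hat x(\chi)\coloneqq\sum_gx_g\chi(g),\qquad
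\check\gamma(\chi)\coloneqq\frac1{|G|}\sum_g\gamma_g\chi(g),\qquad
\gamma\cdot x\coloneqq\sum_g\gamma_gx_g=\sum_\chi\check\gamma(\chi)\hat x(\chi).
\end{equation}
Up to local unitaries, every two-qubit gate has the form $U=\sum_gu_gW_g$ \cite{KC01}. Then $|\hat u(\chi)|=1$, and the numbers $|u_g|$ are the operator Schmidt coefficients of $U$.

Consider bounded continuous $\mathbb C^G$-valued functions on the strip $0\le\re z\le1$ that are holomorphic inside it. We call $x(z)$ \emph{admissible} if it satisfies \eqref{eq:admissible}, and $\gamma(z)$ a \emph{witness} if it satisfies \eqref{eq:witness}:
\begin{align}
\max_\chi|\hat x(\chi)|&\le1\ \text{ on }\re z=0,& \sum_g|x_g|&\le1\ \text{ on }\re z=1,\label{eq:admissible}\\
\sum_\chi|\check\gamma(\chi)|&\le1\ \text{ on }\re z=0,& \max_g|\gamma_g|&\le1\ \text{ on }\re z=1.\label{eq:witness}
\end{align}
The same definitions apply to powers and subgroups of $G$. For $0<t<1$, Calder\'on's duality theorem \cite[Sec.~4.5]{BL76} states that
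\begin{equation}
\|u\|_{[t]}\coloneqq\inf\{\lambda>0:u=\lambda x(t),\ x\text{ admissible}\}=\sup\{|\gamma(t)\cdot u|:\gamma\text{ a witness}\}.\label{eq:duality}
\end{equation}
Our lower bound on the cost will be
\begin{equation}
c(U)\coloneqq\liminf_{t\downarrow0}\frac2t\ln\|u\|_{[t]}.
\end{equation}

\section{Entanglement cost of the Ising interaction}
\label{sec:ising}

The first result covers every nonlocal product interaction, after rescaling and removal of local terms.

\begin{theorem}
\label{thm:ising}
Let $H_A$ and $H_B$ be Hermitian matrices, each with smallest eigenvalue $-1$ and largest eigenvalue $1$. Let $U_\theta=e^{-i\theta H_A\otimes H_B}$ with $0<\theta\le\pi/4$. Then
\begin{equation}
\frac\pi2\theta-\theta^2\le\ECP(U_\theta)\le E_C(U_\theta)\le\frac\pi2\theta.
\end{equation}
In particular, $E_C(U_\theta)/\theta\to\pi/2$ as $\theta\downarrow0$.
\end{theorem}

\begin{remark}
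By \cite{DVCLP01,CLVV03,CLV04}, $E_D(U_\theta)/\theta\to\max_s s/\cosh(s/2)\approx1.3255$. An optimal cycle from ebits to weak interactions and back therefore loses about $15.6\%$ of the entanglement.
\end{remark}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:ising}]
The proof has three parts, each using one of the propositions proved below.

\emph{Part 1: an exact protocol with quantum messages.} Fix $N\in\mathbb N$ and $\eta>0$, and put $\delta^2=\theta/(8N)$. Proposition~\ref{prop:mode} supplies a pure state $\Omega_{A'CB'}$ of finite local ranks and one-parameter unitary groups $D_1,D_2$ on $C$ with
\begin{equation}
D_1(a)D_2(b)=e^{2i\delta^2ab}D_2(b)D_1(a).\label{eq:weyl}
\end{equation}
For all random variables $a,b\in[-1,1]$, they satisfy
\begin{align}
S\big(\mathbb E\,D_1(a)\Omega_{CB'}D_1(a)^\dagger\big)&\le S(\Omega_{CB'})+\pi\delta^2+\eta,\label{eq:hide1}\\
S\big(\mathbb E\,D_2(b)\Omega_{A'C}D_2(b)^\dagger\big)&\le S(\Omega_{A'C})+\pi\delta^2+\eta.\label{eq:hide2}
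\end{align}

Let $x$ and $y$ denote eigenvalues of $H_A$ and $H_B$. Alice prepares $\Omega$ and sends $B'$ to Bob. They then pass $C$ back and forth, with Alice applying $D_1$ controlled on $x$ and Bob applying $D_2$ controlled on $y$. Up to a phase, the work registers are always in a state $D_1(ax)D_2(by)\Omega$. The pair $(a,b)$ first follows $(0,0)\to(1,0)\to(1,1)$. It then runs $N$ times around the loop
\[
(1,1)\to(-1,1)\to(-1,-1)\to(1,-1)\to(1,1)
\]
and returns through $(1,0)$ to $(0,0)$. Finally Bob sends $B'$ back. By \eqref{eq:weyl}, each loop applies
\begin{equation}
D_2(2y)D_1(2x)D_2(-2y)D_1(-2x)=e^{-8i\delta^2xy}.
\end{equation}
Thus the protocol implements $U_\theta$ exactly and restores $\Omega$, using $2N+2$ round trips of $C$. Only finitely many displacements of the support of $\Omega_C$ occur. We may therefore replace $C$ by their finite-dimensional span, extending each step to a unitary on it.

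\emph{Part 2: the upper bound.} By Proposition~\ref{prop:compress}, each message may be charged its entropy conditioned on the receiver's systems, maximized over input states $\rho_{AB}$. Local unitaries that are diagonal in fixed eigenbases of $H_A$ and $H_B$ commute with the protocol and preserve these conditional entropies. By concavity of conditional entropy, it suffices to consider diagonal $\rho_{AB}$.

Suppose that $C$ travels to Bob, and condition on his now classical input. The state of $B'$ is $\Omega_{B'}$. By \eqref{eq:weyl}, the state of $CB'$ is unitarily equivalent to a mixture as in \eqref{eq:hide1}. The return trip is treated in the same way, so
\begin{align}
S(C|BB')&\le S(\Omega_{CB'})-S(\Omega_{B'})+\pi\delta^2+\eta,\\
S(C|AA')&\le S(\Omega_{A'C})-S(\Omega_{A'})+\pi\delta^2+\eta.
\end{align}
Since $\Omega$ is pure, a round trip costs at most $2(\pi\delta^2+\eta)$. The two transmissions of $B'$ cost $S(\Omega_{B'})$ and $-S(\Omega_{B'})$. Hence
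\begin{equation}
E_C(U_\theta)\le(4N+4)\Big(\frac{\pi\theta}{8N}+\eta\Big).
\end{equation}
Let $\eta\to0$ and then $N\to\infty$.

\emph{Part 3: the lower bound.} Restricting a simulation to the extreme eigenvectors of $H_A$ and $H_B$, we may assume that $U_\theta=\cos\theta\,I-i\sin\theta\,Z\otimes Z$. Put $w=\theta+(\pi/4-\theta)z$ and
\begin{equation}
\gamma_I(z)=(\cos\theta)^{1-z},\qquad\gamma_Z(z)=i(\cos\theta)^{1-z}\tan w,\qquad\gamma_X=\gamma_Y=0.
\end{equation}
All entries have modulus at most one on the strip, because $0<\re w\le\pi/4$. On $\re z=0$ we have $w=\theta+is$ with $s$ real, and
\begin{equation}
\sum_\chi|\check\gamma(\chi)|=\frac{|\gamma_I+\gamma_Z|+|\gamma_I-\gamma_Z|}2=\frac{\cos\theta\cosh s}{|\cos(\theta+is)|}\le1.
\end{equation}
So $\gamma$ is a witness. The function $\gamma(z)\cdot u=(\cos\theta)^{1-z}(\cos\theta+\sin\theta\tan w)$ equals one at $z=0$. Differentiating it there and using \eqref{eq:duality} and Proposition~\ref{prop:converse}, we obtain
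\begin{equation}
\ECP(U_\theta)\ge c(U_\theta)\ge\Big(\frac\pi2-2\theta\Big)\tan\theta-2\ln\cos\theta\ge\frac\pi2\theta-\theta^2.
\end{equation}
\end{IEEEproof}

We now prove the three propositions, beginning with the state of the travelling mode.

\begin{proposition}
\label{prop:mode}
For all $\delta,\eta>0$, there are a pure state $\Omega_{A'CB'}$ of finite local ranks and one-parameter unitary groups $D_1,D_2$ on a bosonic mode $C$ satisfying \eqref{eq:weyl}--\eqref{eq:hide2}.
\end{proposition}

\begin{IEEEproof}
\emph{Construction.} Take finitely many pairs of modes $(a_j,b_j)$. Let $\Omega$ be a product of two-mode squeezed vacua with mean photon numbers $n_j>0$ per mode. Give each pair a sign $s_j$ and a weight $w_j>0$, with $\sum_js_jw_j>0$. Put $(\xi_j,\xi_j')=(a_j,b_j^\dagger)$ if $s_j=1$, and $(\xi_j,\xi_j')=(a_j^\dagger,b_j)$ if $s_j=-1$. Let $\mathcal K$ be the complex span of all these operators. For $\xi,\zeta\in\mathcal K$,
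\begin{equation}
[\xi,\zeta]=0,\qquad\langle\xi\rangle_\Omega=\langle\xi\zeta\rangle_\Omega=0.\label{eq:moments}
\end{equation}

The commutator $[\xi,\zeta^\dagger]$ is a nondegenerate Hermitian form on $\mathcal K$. A subspace on which it is nondegenerate has a basis with $[e_i,e_k^\dagger]=\pm\delta_{ik}$, which we call canonical. Each $e_i$ or its adjoint is an annihilation operator, so such a subspace defines a subsystem. Set
\begin{equation}
v=\sum_j\sqrt{w_j}\,\xi_j,\qquad v'=v/[v,v^\dagger],
\end{equation}
and note that $[v,v^\dagger]=\sum_js_jw_j>0$. Define $C$ by the subspace $\mathbb Cv$, $B'$ by $\operatorname{span}\{\xi_j'\}$, and $A'$ by $\{\xi\in\operatorname{span}\{\xi_j\}:[\xi,v^\dagger]=0\}$. The displacements
\begin{equation}
D_1(a)=e^{a\delta(v'^\dagger-v')},\qquad D_2(b)=e^{-ib\delta(v^\dagger+v)}
\end{equation}
act on $C$ alone and satisfy \eqref{eq:weyl}.

\emph{An entropy bound.} For $0<p<1$ and $q=1-p$, define the Hermitian form $Q_p^\tau(\xi)=p\langle\xi\xi^\dagger\rangle_\tau+q\langle\xi^\dagger\xi\rangle_\tau$, and write $Q_p=Q_p^\Omega$. If $\tau$ is a finite-energy state of a $d$-mode subsystem $T$, with subspace $\mathcal K_T$, then
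\begin{equation}
S(\tau)\le d+\int_0^1\ln\det Q_p^\tau\,dp,\label{eq:logdet}
\end{equation}
where the determinant is taken in a canonical basis of $\mathcal K_T$. Indeed, changes of canonical basis have determinant of modulus one. Since $Q_{1/2}^\tau$ is positive definite, some canonical basis diagonalizes it, and hence diagonalizes every $Q_p^\tau$. The diagonal entries are $m_i+p$ or $m_i+q$, where $m_i$ is the mean photon number of mode $i$. Now $1+\int_0^1\ln(m_i+p)\,dp$ is the entropy of the thermal state with that photon number. Subadditivity and the maximality of thermal entropy give \eqref{eq:logdet}. By \eqref{eq:moments}, the Gaussian state $\Omega_T$ is a product of thermal states in its diagonalizing basis, so it attains equality.

Conjugation by $D_1(a)$ shifts $\xi$ by $a\delta[\xi,v'^\dagger]$. Mixing over $a\in[-1,1]$ therefore adds at most the rank-one form $\delta^2|[\xi,v'^\dagger]|^2$ to $Q_p$. By \eqref{eq:logdet}, the entropy of a subsystem $T$ containing $C$ grows by at most
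\begin{equation}
\int_0^1\ln\Big(1+\delta^2\sup_{0\ne\xi\in\mathcal K_T}\frac{|[\xi,v'^\dagger]|^2}{Q_p(\xi)}\Big)dp.\label{eq:growth}
\end{equation}
The same holds for $D_2$ with $v$ in place of $v'$.

\emph{The two suprema.} For $T=A'C$ the form $Q_p$ is diagonal in the basis $\xi_j$, so
\begin{equation}
\sup_{0\ne\xi\in\mathcal K_{A'C}}\frac{|[\xi,v^\dagger]|^2}{Q_p(\xi)}=\beta(p)\coloneqq\sum_{s_j=1}\frac{w_j}{n_j+p}+\sum_{s_j=-1}\frac{w_j}{n_j+q}.\label{eq:beta}
\end{equation}
For $T=CB'$, use \eqref{eq:beta} to choose $\zeta\in\mathcal K_{A'C}$ with $[\zeta,v^\dagger]=1$ and $Q_q(\zeta)=1/\beta(q)$. Then $\zeta-v'\in\mathcal K_{A'}$. For $\xi\in\mathcal K_{CB'}$, the Cauchy--Schwarz inequality gives
\begin{equation}
|[\xi,v'^\dagger]|=|[\xi,\zeta^\dagger]|\le\|\xi^\dagger\Omega\|\,\|\zeta^\dagger\Omega\|+\|\xi\Omega\|\,\|\zeta\Omega\|\le\sqrt{\frac{Q_p(\xi)Q_q(\zeta)}{pq}}.
\end{equation}
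The entropy increases in \eqref{eq:hide1} and \eqref{eq:hide2} are thus at most
\begin{equation}
\int_0^1\ln\Big(1+\frac{\delta^2}{pq\,\beta(q)}\Big)dp\qquad\text{and}\qquad\int_0^1\ln\big(1+\delta^2\beta(p)\big)\,dp.\label{eq:two-integrals}
\end{equation}

\emph{Choice of parameters.} The two integrals balance when $\beta(p)=1/\sqrt{pq}$. The substitution $r=\sqrt{n(n+1)}$ shows that
\begin{equation}
\frac1{\sqrt{pq}}=\int_0^\infty\Big(\frac1{n+p}+\frac1{n+q}\Big)\frac{dn}{\pi\sqrt{n(n+1)}}.
\end{equation}
Divide $(0,2^l]$ into cells of length $2^{-l}$. For each cell take one pair of each sign. Let $n_j$ be the right endpoint of the cell and $w_j$ its mass under $dn/(\pi\sqrt{n(n+1)})$. As $l\to\infty$, the functions $\beta$ increase to $1/\sqrt{pq}$ and stay above a fixed positive constant. By dominated convergence, both integrals in \eqref{eq:two-integrals} tend to
\begin{equation}
\int_0^1\ln\Big(1+\frac{\delta^2}{\sqrt{pq}}\Big)dp\le\pi\delta^2.
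\end{equation}
Fix a large $l$ and slightly increase one weight with $s_j=1$. Then $\sum_js_jw_j>0$, and both integrals are at most $\pi\delta^2+\eta/2$.

Finally, truncate $\Omega$ at a large photon number in each mode of $A'$, $C$, and $B'$, and normalize. The states in \eqref{eq:hide1} and \eqref{eq:hide2} have bounded energy and converge in trace norm as the cutoff grows, uniformly in the distributions of $a$ and $b$. Entropy is uniformly continuous on bounded-energy states of finitely many modes \cite{Win16}. A large enough cutoff therefore costs at most a further $\eta/2$.
\end{IEEEproof}

The next proposition assembles standard tools.

\begin{proposition}
\label{prop:compress}
Suppose that $U$ is implemented exactly by local isometries and finitely many quantum messages $C_j$, with all registers finite-dimensional. Let $T_j$ comprise the systems held by the receiver of $C_j$, and let $h_j$ be the maximum of $S(C_j|T_j)$ over input states. Then $E_C(U)\le\max\{0,\sum_jh_j\}$.
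\end{proposition}

\begin{IEEEproof}
Run $n$ copies of the protocol on a purification of the de Finetti state $\int\rho_{AB}^{\otimes n}d\rho$ of \cite{CKR09}. By Carath\'eodory's theorem, this state is a mixture of $\operatorname{poly}(n)$ tensor powers. The smooth conditional max-entropy of a mixture of $L$ states exceeds the largest of their smooth conditional max-entropies by at most $\ln L$. This follows from subadditivity of $\Tr\sqrt{\,\cdot\,}$ and joint quasi-convexity of the purified distance. The asymptotic equipartition property \cite{TCR09}, whose constants depend only on the dimension, then gives, for $\epsilon=e^{-\sqrt n}$,
\begin{equation}
H_{\max}^{\epsilon^2/13}(C_j^n|T_j^n)\le nh_j+O(n^{3/4}).
\end{equation}

One-shot state merging \cite{HOW07,DBWR14} transfers $C_j^n$ by LOCC, preserving the global purification up to error $\epsilon$. Its net entanglement consumption, which may be negative, is at most this max-entropy plus $4\ln(1/\epsilon)+O(1)$, and it needs only $O(n)$ ebits initially. Replace each message by merging. The resulting protocol borrows $O(n)$ ebits, returns all but $n\sum_jh_j+o(n)$ nats of them, and has error $O(\epsilon)$ on the chosen input.

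Conjugating by a shared random permutation makes the protocol permutation covariant without increasing this error. The postselection theorem \cite{CKR09} then bounds its diamond-norm error, including the returned ebits, by $\operatorname{poly}(n)\epsilon$. Apply the protocol to $n$ blocks in succession, reusing the returned ebits. This simulates $n^2$ gates with vanishing error, and the initial loan is $o(n^2)$. Other numbers of gates are rounded up to a square.
\end{IEEEproof}

\begin{proposition}
\label{prop:converse}
Every two-qubit gate $U=\sum_gu_gW_g$ satisfies $\ECP(U)\ge c(U)$.
\end{proposition}

\begin{IEEEproof}
Consider a channel that simulates $U^{\otimes n}$ from $\Phi^M$ with error $\varepsilon<1$. Write its Kraus operators as $K_i=\sum_{g,h\in G^n}\kappa^i_{gh}P_g\otimes\overline{P_h}$. In the local bases labelled by Pauli operators, its Choi state $J$ has entries $J_{gh}\coloneqq\langle gg|J|hh\rangle=\sum_i\kappa^i_{gg}\overline{\kappa^i_{hh}}$. With $T_B$ the partial transpose,
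\begin{equation}
\sum_{g,h}|J_{gh}|=\sum_{g,h}|\langle gh|T_B(J)|hg\rangle|\le\|T_B(J)\|_1\le M,\label{eq:negativity}
\end{equation}
where the last step is monotonicity of the logarithmic negativity \cite{Ple05}.

For a string $\chi$ of $n$ Bell states, the vector $k_\chi=(\langle\chi|K_i|\chi\rangle)_i=(\sum_g\kappa^i_{gg}\chi(g))_i$ has norm at most one. Given a witness $\Gamma$ on $G^n$, put $k(z)=\sum_\chi\check\Gamma(z)(\chi)\,k_\chi$. The holomorphic function
\[
\langle k(\bar z),k(z)\rangle=\sum_{g,h}J_{gh}\Gamma_g(z)\overline{\Gamma_h(\bar z)}
\]
is bounded by $1$ on $\re z=0$, and by $M$ on $\re z=1$ because of \eqref{eq:negativity}. The three-lines theorem gives
\begin{equation}
\|k(t)\|\le M^{t/2}.\label{eq:three-lines}
\end{equation}
On the other hand, apply the fidelity requirement to a purification of a Bell-diagonal state. For every probability distribution $\mu$ on strings, it yields
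\begin{equation}
\Big\|\sum_\chi\mu(\chi)\,k_\chi/\hat u^{\otimes n}(\chi)\Big\|^2\ge1-\varepsilon.\label{eq:fidelity}
\end{equation}

Fix $s>0$, and set $t=s/n$, $l=\lceil n^{2/3}\rceil$, and $m=n-l$. Choose a witness $\gamma$ on $G$ with $\gamma(t)\cdot u\ge e^{-1/n^2}\|u\|_{[t]}$, and put $\nu(\chi)=\check\gamma(t)(\chi)\hat u(\chi)$. On $\re z=1$, Parseval's identity gives $\sum_\chi|\check\gamma(\chi)|\le2$. Hence
\begin{equation}
\sum_\chi|\nu(\chi)|\le2^t,\qquad\Big(\sum_\chi\nu(\chi)\Big)^m\ge e^{sc(U)/2-o(1)}.\label{eq:nu}
\end{equation}

The type of a string is its vector of four letter counts. Let $\nu_0$ be a distribution on strings of length $l$ under which all types are equally likely. Define $\check\Gamma(z)$ by averaging $\check\gamma(z)^{\otimes m}\otimes(\nu_0/\hat u^{\otimes l})$ over all permutations of the $n$ positions. Then $\Gamma$ is a witness, and
\begin{equation}
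k(t)=\sum_{\chi}\nu^{\otimes m}(\chi)\,\varphi(T_\chi).
\end{equation}
Here $T_\chi$ is the type of $\chi$, and $\varphi(T)$ is the average of $k_{\chi'}/\hat u^{\otimes n}(\chi')$ over a uniform type $T'$ of length $l$ and a uniform string $\chi'$ of type $T+T'$. By \eqref{eq:fidelity}, $\|\varphi(T)\|\ge\sqrt{1-\varepsilon}$.

A given entry of $T'$ vanishes with probability $3/(l+3)$. Moving one unit between two entries of $T$ therefore changes $\varphi(T)$ by at most $6/l$. Under the normalized measure $|\nu|^{\otimes m}$, the type has expected distance $O(\sqrt n)$ from some fixed type $T_0$. Thus $k(t)$ is within $2^sO(\sqrt n/l)=o(1)$ of $(\sum_\chi\nu(\chi))^m\varphi(T_0)$. By \eqref{eq:three-lines} and \eqref{eq:nu},
\begin{equation}
M^{s/(2n)}\ge\sqrt{1-\varepsilon}\;e^{sc(U)/2}-o(1).
\end{equation}
So $\liminf_n\frac1n\ln M\ge c(U)+\frac1s\ln(1-\varepsilon)$, and we let $s\to\infty$.
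\end{IEEEproof}

\section{Equality in the second law for two-qubit gates}
\label{sec:equality}

The supremum in \eqref{eq:capacity} involves ancillas of unbounded size. We can nevertheless decide when it equals the cost, without evaluating either quantity.

\begin{theorem}
\label{thm:equality}
Let $U$ be a two-qubit gate. If its nonzero operator Schmidt coefficients are all equal, then $E_D(U)=E_C(U)$. Otherwise,
\begin{equation}
E_D(U)<\ECP(U)\le E_C(U).
\end{equation}
\end{theorem}

\begin{remark}
Up to local unitaries, the first case consists of the identity, CNOT, and the dual-unitary gates $\mathrm{SWAP}\cdot e^{-i\theta Z\otimes Z}$ \cite{BKP19}. They are worth $0$, $1$, and $2$ ebits, respectively.
\end{remark}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:equality}]
Write $U=\sum_gu_gW_g$, and multiply by a local $W_g$ so that $u_0\ne0$. The support of $u$ cannot have size three, since unitarity would then give three nonzero complex numbers with $\re(u_g\bar u_h)=0$ pairwise. So the support is a subgroup. Deleting the coordinates outside a subgroup preserves \eqref{eq:admissible}. From now on $G$ denotes this subgroup, so that $u_g\ne0$ for all $g\in G$.

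Suppose that $|u_g|$ is constant on $G$. Applying $U$ to local maximally entangled states gives $E_D(U)\ge\ln|G|$. Conversely, the gate can be implemented with two ebits by teleportation, with one ebit if $|G|=2$ \cite{EJPP00}, and with none if $|G|=1$. This proves the first claim.

For the second, put $E=E_D(U)$ and assume that $|G|>1$ and $c(U)\le E$. By Proposition~\ref{prop:converse}, it suffices to show that $|u_g|$ is constant. We use the following form of Hopf's lemma: a holomorphic function on the open strip with $|f|\le1$ and $\re f(t)\ge1-o(t)$ as $t\downarrow0$ is identically one.

\emph{Step 1: a limiting admissible function.} Since $c(U)\le E$, there are $t_j\downarrow0$ and admissible functions $x^j$ with $x^j(t_j)=(1-Et_j/2+o(t_j))u$. They satisfy $|\hat x^j(\chi)|\le1$ on the whole strip. Pass to a locally uniform limit $x$. Its boundary values are weak-$*$ limits of those of $x^j$, so they satisfy \eqref{eq:admissible} almost everywhere.

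Put $b_\chi(z)=\hat x(z)(\chi)/\hat u(\chi)$. The function $h(z)=\tan(\pi/4-\pi z/2)$ maps the open strip onto the unit disc, with $h(0)=1$ and $h'(0)=-\pi$. Taking the limit in the Schwarz--Pick inequality at the points $t_j$ and $z$ gives
\[
|1-b_\chi(z)|^2\le\frac E{2\pi}\,\frac{|1-h(z)|^2}{1-|h(z)|^2}\,\big(1-|b_\chi(z)|^2\big).
\]
By the Julia--Carath\'eodory theorem \cite[Ch.~4]{Sha93}, this implies
\begin{equation}
b_\chi(t)=1-d_\chi t+o(t),\qquad0\le d_\chi\le E/2.\label{eq:julia}
\end{equation}
In particular $x_g(t)\to u_g\ne0$. So each $x_g$ is nonzero almost everywhere on the boundary.

\emph{Step 2: a limiting witness.} Take a sequence of unit vectors $\psi$ and $\phi=U\psi$ with $E(\phi)-E(\psi)\to E$. We suppress the sequence index and pass to subsequences freely. After a perturbation, $\psi=\rho^{1/2}V$ and $\phi=\sigma^{1/2}V'$, with $\rho,\sigma$ invertible states and $V,V'$ unitary. Let $P_g$ include the identity on the ancilla, and put $R_g=V'P_gV^\dagger$. If $\rho=\sum_bp_b|b\rangle\langle b|$ and $\sigma=\sum_aq_a|a\rangle\langle a|$ are spectral decompositions, then
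\begin{align}
\langle\phi_{-\bar z}|W_g|\psi_z\rangle&=\Tr\big[\sigma^{(1-z)/2}P_g\rho^{(1+z)/2}R_g^\dagger\big]=\int r^{1-z}\,d\mu_g^\psi(r),\\
\mu_g^\psi&\coloneqq\sum_{a,b}p_b\langle a|P_g|b\rangle\overline{\langle a|R_g|b\rangle}\;\delta_{\sqrt{q_a/p_b}}.
\end{align}
Unitarity and Cauchy--Schwarz give $\int d|\mu_g^\psi|\le1$ and $\int r^2d|\mu_g^\psi|\le1$. These measures therefore converge weakly to a measure $\mu_g$ on $[0,\infty)$ of total variation at most one. The integrals converge locally uniformly on $|\re z|<1$ to
\begin{equation}
\gamma_g(z)=\int_{(0,\infty)}r^{1-z}\,d\mu_g(r).
\end{equation}
This $\gamma$ is a witness, since $\psi_{iy}$ and $\phi_{iy}$ are unit vectors for real $y$. By \eqref{eq:derivative}, $\gamma'(0)\cdot u=E/2$.

Let $\omega(\chi)$ be the limiting weight of $\psi$ in the joint eigenspace of the $W_g$ with character $\chi$. Put $\hat\omega(g)=\sum_\chi\omega(\chi)\chi(g)$. For $v\in\mathbb C^G$,
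\begin{equation}
\gamma(0)\cdot v=\sum_\chi\omega(\chi)\frac{\hat v(\chi)}{\hat u(\chi)},\qquad
\Big\|\sum_gv_gW_g\psi\Big\|^2\to\sum_\chi\omega(\chi)|\hat v(\chi)|^2.\label{eq:omega}
\end{equation}

\emph{Step 3: each $\mu_g$ is a point mass.} The function $f=\gamma\cdot x$ satisfies $|f|\le1$ and
\[
f(t)=1+t\Big(E/2-\sum_\chi\omega(\chi)d_\chi\Big)+o(t).
\]
By \eqref{eq:julia} and Hopf's lemma, $f\equiv1$ and $d_\chi=E/2$ on the support of $\omega$. Almost everywhere on $\re z=1$, the equality $f=1$ forces $\gamma_gx_g=|x_g|>0$. By continuity, $|\int_{(0,\infty)}r^{-iy}d\mu_g|=1$ for all real $y$. A measure of total variation at most one with this property is a unimodular multiple of a point mass. So
\begin{equation}
\mu_g=\lambda_g\delta_{r_g},\qquad\gamma_g(z)=\lambda_gr_g^{1-z},\qquad|\lambda_g|=1,\quad r_g>0.
\end{equation}
Put $\tilde x_g(z)=r_g^{-z}x_g(z)$. Then $\gamma(0)\cdot\tilde x\equiv1$, and
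\begin{equation}
\lambda_g\tilde x_g(z)>0\quad\text{almost everywhere on }\re z=1.\label{eq:phases}
\end{equation}

\emph{Step 4: consequences for the input states.} The total mass $\Tr[P_g\rho R_g^\dagger]$ of $\mu_g^\psi$ tends to $\lambda_g$. Hence $P_g\rho^{1/2}=\lambda_gR_g\rho^{1/2}+o(1)$ in Hilbert--Schmidt norm, and $W_g\psi=\lambda_gR_g\rho^{1/2}R_g^\dagger V'+o(1)$. Positive matrices have nonnegative inner products, so
\begin{equation}
\hat\omega(g+k)=\lim\langle W_k\psi|W_g\psi\rangle\in\bar\lambda_k\lambda_g\,[0,\infty).\label{eq:gram}
\end{equation}
The same approximation shows that the probability measures $\sum_{a,b}p_b|\langle a|P_g|b\rangle|^2\delta_{\sqrt{q_a/p_b}}$ are within $o(1)$ of $\bar\lambda_g\mu_g^\psi$ in total variation. They thus converge weakly to $\delta_{r_g}$. For each real $y$, it follows that
\[
\sigma^{-iy/2}W_g\psi_{iy}=r_g^{-iy}W_g\psi+o(1).
\]
For almost every $y$ the operator $\sum_gx_g(iy)W_g$ is a contraction. By \eqref{eq:omega}, the vector $v=\tilde x(iy)$ then satisfies both $\sum_\chi\omega|\hat v|^2\le1$ and $\sum_\chi\omega\,\hat v/\hat u=1$. Hence $\hat v=\hat u$ on the support of $\omega$. By uniqueness of boundary values,
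\begin{equation}
\widehat{\tilde x(z)}(\chi)=\hat u(\chi)\quad\text{whenever }\omega(\chi)>0,\label{eq:constant}
\end{equation}
throughout the open strip and almost everywhere on its boundary.

\emph{Step 5: the support of $\omega$.} Let $H$ be the subgroup generated by $\{k:\hat\omega(k)\ne0\}$, and let $H^\perp$ be the group of characters that are trivial on $H$. By \eqref{eq:gram}, there is a character $\chi_0$ with $\lambda_{g+k}=\chi_0(k)\lambda_g$ and $\chi_0(k)\hat\omega(k)\ge0$ for all $g\in G$ and $k\in H$. So $\omega$ is constant on cosets of $H^\perp$, and $\omega(\chi_0)>0$.

Take $v=\tilde x(1+iy)$ satisfying \eqref{eq:phases} and \eqref{eq:constant}. If $\omega(\chi)>0$, then averaging $|\hat v|^2=1$ over $\chi H^\perp$ gives
\begin{equation}
1=\sum_{k\in H}\chi(k)\chi_0(k)\sum_g|v_g||v_{g+k}|.
\end{equation}
The inner sums are strictly positive, and the equation holds for $\chi=\chi_0$. It therefore forces $\chi=\chi_0$ on $H$. Thus $\omega$ is uniform on $\chi_0H^\perp$.

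\emph{Step 6: $H$ is trivial.} Define
\[
(Lv)_g\coloneqq\sum_\chi\omega(\chi)\hat v(\chi)\chi(g)=\sum_{k\in H}\chi_0(k)v_{g+k}.
\]
By \eqref{eq:omega}, $(Lu)_g=\overline{\gamma_g(0)}=\bar\lambda_gr_g$. So $r_g$ is constant on cosets of $H$, and $\sum_{g\in G/H}r_g^2=\sum_\chi\omega|\hat u|^2=1$. By \eqref{eq:constant}, $L\tilde x=Lu$, that is, $(Lx(t))_g=r_g^t(Lu)_g$. But $Lx(t)=(1-Et/2)Lu+o(t)$, because $d_\chi=E/2$ on the support of $\omega$. Hence $r_g=e^{-E/2}$ for every $g$.

Almost everywhere on $\re z=1$, \eqref{eq:phases} and $L\tilde x=Lu$ give $\sum_{k\in H}|\tilde x_{g+k}|=r_g$. Thus $\sum_g|\tilde x_g|^2\le1$ there, with strict inequality unless $H=\{0\}$. On $\re z=0$, the bound $\sum_g|\tilde x_g|^2\le1$ follows from Parseval's identity. Consequently,
\begin{equation}
F(z)\coloneqq\sum_g\bar u_g\tilde x_g(z)=\frac{e^{Ez/2}}{|G|}\sum_\chi b_\chi(z)
\end{equation}
satisfies $|F|\le1$, and \eqref{eq:julia} gives $\re F(t)\ge1-o(t)$. So $F\equiv1$, which excludes the strict inequality. Therefore $H=\{0\}$, and $|u_g|=r_g=e^{-E/2}$ for all $g\in G$.
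\end{IEEEproof}

\section{Second law for gates at large error}
\label{sec:strong}

It remains to show that accepting a large error in distillation cannot close the gap. This part holds in all finite dimensions.

\begin{theorem}
\label{thm:strong}
Every finite-dimensional bipartite unitary $U$ satisfies
\begin{equation}
\widetilde E_D(U)=E_D(U)\le\widetilde E_C(U).
\end{equation}
\end{theorem}

\begin{IEEEproof}
For $0<t<1$, put $p=2/(1+t)$ and $N_t=\sup_\psi\|U\psi\|_p/\|\psi\|_p$, where the norms are Schatten norms and ancillas are allowed. Unravel a distillation protocol into unnormalized pure branches $\psi^i$. The sum $\sum_i\|\psi^i\|_p^2$ starts at one, and each use of $U$ multiplies it by at most $N_t^2$. It does not increase under a local instrument, by the argument of \cite{Vid00}: the other party's marginals add up to the previous marginal, and $\|\cdot\|_{p/2}$ is superadditive on positive matrices. H\"older's inequality gives $|\langle\Phi^d|\psi^i\rangle|^2\le d^{-t}\|\psi^i\|_p^2$. Hence
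\begin{equation}
E_D^\varepsilon(U,n)\le\frac{2n}t\ln N_t+\frac1t\ln\frac1{1-\varepsilon}.
\end{equation}
To prove the equality in the theorem, it suffices to show that $N_t\le1+tE_D(U)/2+o(t)$.

For unit vectors $\psi,\phi$, let $f_{\psi,\phi}(z)=\langle\phi_{-\bar z}|U|\psi_z\rangle$. By duality, $N_t=\sup_{\psi,\phi}|f_{\psi,\phi}(t)|$. If $U=\sum_lK_l\otimes L_l$, H\"older's inequality bounds all these functions on $|\re z|\le1$ by $\sum_l\|K_l\|\,\|L_l\|$, whatever the ancillas.

If the desired estimate fails, there are $\eta>0$, $t_j\downarrow0$, and $f_j=f_{\psi^j,\phi^j}$ with $f_j(t_j)\ge1+t_j(E_D(U)/2+\eta)$. Since $|f_j(0)|\le1$, Cauchy's estimates give
\begin{equation}
f_j(0)\to1,\qquad\liminf_j\re f_j'(0)\ge E_D(U)/2+\eta.\label{eq:too-fast}
\end{equation}
In particular $\|\phi^j-U\psi^j\|\to0$. For fixed real $y$, the map $\phi\mapsto\phi_{iy}$ is Lipschitz with a constant independent of the dimension. Indeed, it is obtained by applying the Lipschitz function $s\mapsto s|s|^{iy}$ to the Hermitian dilation of $\phi$, and Lipschitz functions of Hermitian matrices are Lipschitz in Hilbert--Schmidt norm. So $f_j-f_{\psi^j,U\psi^j}\to0$ on the imaginary axis. By Vitali's theorem, the derivatives of these differences at zero also tend to zero. Then \eqref{eq:too-fast} contradicts \eqref{eq:capacity} and \eqref{eq:derivative}.

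For the inequality in the theorem, fix $\psi$ and $\eta>0$, and feed $\psi^{\otimes n}$ into an LOCC simulation using $\Phi^M$. By typicality, the output is within $o(1)$ of a state of Schmidt number at most $Me^{n(E(\psi)+\eta)}$. Its fidelity with $(U\psi)^{\otimes n}$ thus tends to zero along any subsequence with $\frac1n\ln M\le E(U\psi)-E(\psi)-2\eta$. Now apply \eqref{eq:capacity}.
\end{IEEEproof}

Combining Theorems~\ref{thm:equality} and \ref{thm:strong} gives a strict second law.

\begin{corollary}
If a two-qubit gate $U$ is not local, locally equivalent to CNOT, or dual-unitary, then $\widetilde E_D(U)<\widetilde E_C(U)$.
\end{corollary}

\section{Discussion}
\label{sec:disc}

For states, irreversibility requires noise. For gates it does not: almost every two-qubit unitary is irreversible, and every reversible one is worth a whole number of ebits.

The lower bounds also apply to sequential simulation \cite{BDWW19,GS19}, since a sequential simulator can serve as a parallel one. The protocol of Theorem~\ref{thm:ising} compresses across copies, and we do not know whether the rate $\pi/2$ can be reached sequentially. We have determined the Ising cost to first order in $\theta$ only. Its exact value at intermediate angles remains open, as does the classification of reversible gates in higher dimensions. Finally, our lower bounds allow PPT operations in the simulation, but distillation is by LOCC throughout. We have not settled reversibility when PPT operations are free in both directions.

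\end{document}
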